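# A Threshold at Three Radii for the Depot-Free Close-Enough Traveling Salesman Problem on Equal Discs in a Strip

Claude

*Autonomous unpublished manuscript*

Integer programming methods for the Close-Enough Traveling Salesman Problem (CETSP) first discretize the neighborhood sets and then solve a routing problem. We ask whether the first step can be hard when the second is easy. To this end, we study possibly overlapping unit discs whose centers lie in a strip of fixed width $w$. For tours without a depot, we find a sharp threshold. If $w\le 3$, the optimal length can be computed to additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For every $w>3$, this task is NP-hard, with or without a depot. For every $w>4$, it remains NP-hard when the number of targets per unit length is bounded by a suitable constant. Every discretized instance of that kind is solvable in polynomial time, so constructing a discretization of exponentially small error is itself NP-hard.

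Key words: Close-Enough Traveling Salesman Problem; Discretization; Computational Complexity; Narrow Strips; Convex Optimization.

---

## 1. Introduction

The Euclidean Traveling Salesman Problem (TSP) is NP-hard, but it becomes easy when its points are spread along a thin region. Alkema et al. (2020) solve it in $2^{O(\sqrt w)}n^2$ time for $n$ points in a strip of width $w$, provided that each unit length of the strip contains a bounded number of points.

In the Close-Enough Traveling Salesman Problem (CETSP), the tour only needs to meet a neighborhood of each target. The standard case is that of equal discs, which model the range of a meter reader or an airborne sensor. The salesman must choose both a visiting order and the locations of the turn points. For a fixed order, the locations are given by a second-order cone program (Polishchuk and Mitchell, 2005), and Coutinho et al. (2016) base a branch-and-bound algorithm on this fact.

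Behdani and Smith (2014) discretize the locations instead. They partition the neighborhood boundaries into cells, obtain lower and upper bounds from integer programs over the cells, and subdivide the cells that a solution uses. Carrabs et al. (2017, 2020) develop further schemes for placing and adapting discretization points. In all of this work, the expensive step is the routing problem that follows the discretization. Since $n$ well-chosen points always support an optimal tour, one may hope for a refinement rule that delivers $b$ correct bits with an effort polynomial in $b$, at least when the routing problem is easy. We ask whether such a rule exists.

The known hardness results do not settle this question. NP-hardness for equal discs is obtained by shrinking the discs to points (see Dumitrescu and Tóth, 2016). Those instances are trivial to discretize, and their width is unbounded when measured in radii. The inapproximability result of de Berg et al. (2005) uses nonconvex neighborhoods. We know of no earlier hardness result for equal discs in a strip whose width is a fixed multiple of the radius.

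We determine the width at which hardness begins. For unit discs and no depot, the CETSP is a convex program whenever the targets lie in a strip of width at most 3, however dense they are. In every wider strip, it is NP-hard. For widths above 4, hardness holds at bounded density, where all discretized problems are easy. Hence the desired refinement rule does not exist unless P = NP. Our hard instances use overlapping discs and require exponentially small error. At bounded density the latter is unavoidable, because a uniform grid gives error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

Several ingredients come from earlier work. Storing many bits in the position of a shortest path is due to Canny and Reif (1987), and Dror et al. (2003) use this idea for ordered sequences of nonconvex polygons. Those constructions rely on straight edges. A round disc damps a displacement at each reflection, and we compensate for this by a discrete form of Jacobi's classical factorization of the second variation. Our convex program is the minimum-perimeter intersecting polygon problem; see Antoniadis et al. (2025). What we add is that its solution is a feasible tour up to width 3.

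Section 2 gives definitions and solves the discretized problem in sparse strips. Section 3 treats widths up to 3, and Section 4 proves hardness for larger widths. Section 5 draws the consequences for discretization, and Section 6 concludes.

## 2. Preliminaries

We fix notation in Section 2.1 and examine the discretized problem in Section 2.2.

### 2.1 Definitions and Notation

Let $M$ be a set of $n$ targets with rational coordinates, and let $S_m$ be the closed unit disc centered at $m\in M$. A *tour* is a closed curve that meets every $S_m$, and $l^*$ is the least length of a tour. There is no depot unless we say so. When there is one, it is a point of the strip that the tour must contain. We write $p_x,p_y$ for the coordinates of a point $p$, and $|\gamma|$ for the length of a curve $\gamma$.

**Definition 1.** An instance has *width* $w$ if $M$ lies in a horizontal strip of width $w$. It is $\Delta$*-sparse* if every vertical strip of width 1 contains at most $\Delta$ targets. A *discretization* is a finite set $P$ of rational points that meets every $S_m$ and contains the depot, if any. We let $l(P)$ be the least length of a tour that visits a point of $P\cap S_m$ for each $m$. □

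Thus $l(P)$ is the upper bound described in Remark 1 of Behdani and Smith (2014).

### 2.2 Discretized Instances in Sparse Strips

The next result is a simple version of the sweep argument of Alkema et al. (2020).

**Proposition 1.** Fix $w$ and $\Delta$. For $\Delta$-sparse instances of width $w$, with or without a depot, $l(P)$ can be computed to additive error $\varepsilon$ in time polynomial in the encoding lengths of $M$ and $P$ and in $\log(1/\varepsilon)$.

**Proof.** Treat a depot as a one-point neighborhood, and sort the targets from left to right. An optimal solution is a directed Hamiltonian cycle on the targets, with a point of $P$ assigned to each. Consider the edges that join the first $i$ targets to the others. Only $O(1)$ of them involve a target within horizontal distance $w+3$ of target $i$. The rest cross a common rectangle of length $2(w+2)$ and height $w+2$. If two crossed it in the same direction, reconnecting them along its vertical sides would shorten the cycle. Hence there are $O(1)$ such edges in total.

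The cycle therefore induces $O(1)$ paths on the first $i$ targets. We use dynamic programming with the pairs of endpoints of these paths as the state, which gives $|P|^{O(1)}$ states. A transition selects a point for target $i+1$ and joins it to zero, one, or two path ends. A cycle may be closed only at the last step. □

## 3. Strips of Width at Most Three

We show that a convex relaxation is exact when $w\le3$. Consider the problem

$$\min\ \{\operatorname{per}(\operatorname{conv}\{p_m:m\in M\}) : p_m\in S_m,\ \forall m\in M\},\tag{1}$$

where the perimeter of a segment is twice its length. By Cauchy's formula, the objective is the integral of $\max_m\langle p_m,u\rangle$ over unit vectors $u$, so it is convex.

For a vertex $p$ of a two-dimensional convex polygon $K$, let $\mu(p)$ be the average of $u_y$ over the arc of outer unit normals $u$ at $p$. Put $\varphi(p)=p_y+\mu(p)$. This arc is shorter than $\pi$, so $\mu$ is positive at a highest vertex and negative at a lowest one.

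**Proposition 2.** Suppose that the targets lie in the strip $y_{\min}\le y\le y_{\max}$, and that an optimal hull $K$ in (1) is two-dimensional. Then $y_{\min}\le\varphi(p)\le y_{\max}$ for every vertex $p$ of $K$.

**Proof.** Take $s>\max\{0,y_{\max}-p_y\}$. Replace the selected point $p$ by the disc of radius $\varepsilon s$ centered at $p'=p-(0,\varepsilon)$, and let $K_\varepsilon$ be the new convex hull. If $p\in S_m$, then for small $\varepsilon>0$,

$$|m-p'|^2\le 1+2\varepsilon(y_{\max}-p_y)+\varepsilon^2\le(1+\varepsilon s)^2 .$$

So $K_\varepsilon$ meets every disc, and $\operatorname{per}K_\varepsilon\ge\operatorname{per}K$. By Cauchy's formula and dominated convergence, the right derivative of $\operatorname{per}K_\varepsilon$ at zero is the integral of $s-u_y$ over the normals at $p$. Thus $\mu(p)\le s$, and hence $\mu(p)\le\max\{0,y_{\max}-p_y\}$.

Applied to a highest vertex, this shows that $K$ lies below $y_{\max}$. Therefore $\varphi(p)\le y_{\max}$ for all vertices. The other inequality is symmetric. □

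The next proposition is proved in Section A-1 of the Appendix.

**Proposition 3.** If a convex polygon has width at least $d\ge2$ in every direction, then $\max\varphi-\min\varphi\ge d+1$, where the extrema are over its vertices.

**Theorem 1.** For unit discs, no depot, and width $w\le3$, the optimal value of (1) equals $l^*$. It can be computed to additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

**Proof.** A closed curve is at least as long as the perimeter of its convex hull, so (1) is a lower bound on $l^*$. An optimal hull $K$ meets every disc. Its boundary is therefore a tour unless some disc lies in the interior of $K$. In that case $K$ has minimum width $d>2$, and Propositions 2 and 3 give $w\ge d+1>3$, a contradiction.

Problem (1) minimizes a convex Lipschitz function, computable to any precision, over a product of unit discs. The ellipsoid method gives the stated running time (Grötschel et al., 1988, Section 4.3). □

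## 4. Strips of Width Greater than Three

This section proves the following result by a reduction from Subset Sum.

**Theorem 2.** The following statements hold for unit discs, both with and without a depot.

(a) For every fixed $w>3$, there is a polynomial-time transformation of a Subset Sum instance into an instance of width $w$ and rational numbers $L$ and $\varepsilon>0$ such that $l^*\le L-\varepsilon$ if the answer is yes, and $l^*\ge L+\varepsilon$ otherwise. In particular, deciding whether $l^*\le L$ is NP-hard.

(b) For every fixed $w>4$, the instance can be made $\Delta$-sparse, where $\Delta$ depends only on $w$. Moreover, $r$ numbers of at most $\beta$ bits then give $n=O(r)$ and $\log(1/\varepsilon)=O(r+\beta)$.

The intended tours consist of two nearly horizontal paths that touch a row of discs from opposite sides. Assigning one of these discs to the upper or the lower path encodes a bit. We define the unperturbed tour in Section 4.1, and in Section 4.2 we perturb it so that its length measures the error in a linear equation. Section 4.3 lists the discs, Section 4.4 rules out unintended tours, and Section 4.5 completes the proof.

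### 4.1 The Equation and the Frame

Let the Subset Sum instance have positive integers $c_1,\dots,c_r$ and target $c_0\le\sum_{i=1}^r c_i$. Put $Q=1+\sum_{i=1}^rc_i$, $k=2r$, $W=4^{r+2}Q$, and

$$\omega_{2i-1}=W+4^iQ+c_i,\qquad \omega_{2i}=W+4^iQ,\qquad \omega_0=rW+Q\sum_{i=1}^r4^i+c_0 .$$

Consider the equation

$$\sum_{j=1}^k\omega_jt_j=\omega_0,\qquad t\in\{0,1\}^k.\tag{2}$$

Reduce modulo $Q$ and then compare digits in base 4. This shows that (2) holds exactly when $\sum c_it_{2i-1}=c_0$ and $t_{2i-1}+t_{2i}=1$ for all $i$. Since $\sum_{j\ge1}(\omega_j-W)\le W$, every solution satisfies

$$\Big|\sum_{j\ge j_0}\omega_j\big(t_j-\tfrac12\big)\Big|\le W,\qquad j_0=1,\dots,k.\tag{3}$$

Let $1/\eta$ be a sufficiently large even integer, depending only on $w$. In Sections 4.1–4.4, the constants in $O(\cdot)$ are absolute. We define points $o_j$ and unit vectors $e_j$, for $j=0,\dots,k+1$, in one of two ways.

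- *Straight frame*, for part (b). Let $\theta=\eta^3$, $o_j=(20j,0)$, and $e_j=(0,1)$.
- *Bent frame*, for part (a). Let $\theta=\eta^3/k^2$. Take the circle of radius $10/\theta$ that touches the $x$-axis from above at $x=10(k+1)$. Place the $o_j$ on it from left to right, symmetrically about the point of tangency, with central angle $2\theta$ between neighbors. Let $e_j$ point from $o_j$ toward the center of the circle.

Call $o_j+e_j$ and $o_j-e_j$ the upper and lower *contacts* of *column* $j$. From each contact draw two rays, one to the left and one to the right, tilted away from $o_j$ by the angle $\theta$ from the line perpendicular to $e_j$. Rays from consecutive lower contacts meet at a *valley*. In the straight frame, rays from consecutive upper contacts meet at a *peak*. In the bent frame, they run along a common chord and there are no peaks. Now discard columns $0$ and $k+1$, keeping all valleys and peaks.

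Add two *ends*, on the lines $x=-10/\eta$ and $x=20(k+1)+10/\eta$. In the straight frame they are level with the peaks. In the bent frame they lie on the outer rays of the first and last upper contacts. The *lower chain* joins the ends through the valleys and lower contacts. The *upper chain* joins them through the peaks and upper contacts. Together they form a polygon $\Gamma$ of length $L_0$.

Number its vertices $v_0,\dots,v_N=v_0$, starting at the left end and following the lower chain first. Let $j^-$ and $j^+$ be the indices of the lower and upper contacts of column $j$. Edge $v_iv_{i+1}$ has length $\ell_i\ge1$ and unit direction $u_i$. Define orthonormal vectors $\tau_i,\nu_i$ and an angle $\theta_i\in(0,\pi/2)$ by

$$u_{i-1}=\cos\theta_i\,\tau_i+\sin\theta_i\,\nu_i,\qquad u_i=\cos\theta_i\,\tau_i-\sin\theta_i\,\nu_i .$$

Put $F_i=2\sin\theta_i$, so that $u_{i-1}-u_i=F_i\nu_i$. Both frames have the following properties.

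1. Every edge makes an angle of at most $\eta$ with the $x$-axis.
2. Contacts, valleys, and peaks lie within $\eta$ of points $(20j,\pm1)$, $(20j+10,-1)$, and $(20j+10,1)$, respectively. The ends have height within $\eta$ of 1.
3. At a contact, $\theta_i=\theta$ and $v_i+\nu_i=o_j$. At every vertex, $\theta_i\ge\theta/2$.
4. Up to an angle $\eta$, the vector $\nu_i$ points down at valleys, up at peaks, and horizontally outward at the ends.

The *depth* of a point $z$ at vertex $i$ is $h_i(z)=\langle\nu_i,z-v_i\rangle$. We repeatedly use that, for a unit vector $\nu$,

$$z\text{ lies in the unit disc centered at }f+\nu\iff\langle\nu,z-f\rangle\ge\tfrac12|z-f|^2.\tag{4}$$

We write $O^*(\cdot)$ to suppress factors $(W\theta^{-k})^{O(1)}$. The perturbation scale is $\delta=(W\theta^{-k})^{-c}$, for a sufficiently large integer constant $c$. The suppressed factors never depend on $\delta$.

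### 4.2 Encoding the Equation in the Tour Length

For $t\in\{0,1\}^k$, set $s_{j^-}=t_j$ and $s_{j^+}=1-t_j$, and set $s_i=0$ at the other vertices. Each contact receives parameters $a_i,\xi_i,g_i$, with $a_{j^-}=a_{j^+}=\bar a_j$. These parameters are zero at the other vertices. Let $D_i(s)$ be the unit disc centered at $f_i(s)+\nu_i$, where

$$f_i(s)=v_i+s\,(\delta\xi_i\tau_i-\delta a_i\nu_i+\delta^2g_i\nu_i).$$

Note that $D_{j^-}(0)=D_{j^+}(0)$ is the disc centered at $o_j$. Let $\Phi(t)$ be the least perimeter of a closed polygon $z_0,\dots,z_{N-1}$ with $z_i\in D_i(s_i)$, and put

$$L_1=L_0-2\delta\sin\theta\sum_j\bar a_j .$$

**Proposition 4.** There are parameters with $\bar a_j\ge1$, and numbers $R\ge1$, $C$, and $\bar\rho_i$, all of size $O^*(1)$ and independent of $\delta$ and $t$, such that

$$\Phi(t)=L_1+\delta^2C+\frac{2\delta^2}{R}\Big(\sum_j\omega_jt_j-\omega_0\Big)^2+O^*(\delta^3).\tag{5}$$

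This value is attained, up to $O^*(\delta^3)$, by points $z_i\in D_i(s_i)$ of the form

$$z_i=v_i+\delta(\rho_i\tau_i-a_is_i\nu_i)+O^*(\delta^2),\qquad\rho_i=O^*(1).\tag{6}$$

If $t$ solves (2), these points satisfy $|\rho_i-\bar\rho_i|=O(a_i/\theta)$ at every contact.

**Proof.** *Step 1: Expansion.* The perimeter of any polygon $z$ equals

$$L_0+\sum_iF_ih_i(z_i)+\sum_i\big(|z_{i+1}-z_i|-\langle u_i,z_{i+1}-z_i\rangle\big).\tag{7}$$

The last sum is nonnegative, and it is $O^*(\delta^2)$ when $z_i=f_i(s_i)$ for all $i$. By (4), an optimal polygon therefore satisfies

$$\tfrac12|z_i-f_i(s_i)|^2\le h_i(z_i)-h_i(f_i(s_i))=O^*(\delta^2),$$

so it has the form (6). Given the tangential coordinate $\delta\rho_i$, the least depth in $D_i(s_i)$ is

$$-\delta a_is_i+\delta^2g_is_i+\tfrac12\delta^2(\rho_i-\xi_is_i)^2+O^*(\delta^3).$$

Term $i$ of the last sum in (7) is, up to $O^*(\delta^3)$, the squared component of $z_{i+1}-z_i$ normal to $u_i$, divided by $2\ell_i$. To express this component, choose signs $\chi_0,\dots,\chi_N$ with

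$$\chi_i(\sin\theta_i\,\tau_i+\cos\theta_i\,\nu_i)=\chi_{i+1}(\sin\theta_{i+1}\tau_{i+1}-\cos\theta_{i+1}\nu_{i+1}).$$

This is possible because both sides are unit normals of edge $i$. Consecutive signs agree when $\Gamma$ turns in opposite directions at the two vertices. We may therefore take $\chi_{j^-}=1$ for all $j$. Put

$$X_i=\chi_i\rho_i\sin\theta_i,\quad\Xi_i=\chi_i\xi_i\sin\theta_i,\quad b_i=\chi_ia_i\cos\theta_i,\quad\kappa_i=2/\sin\theta_i ,$$

so that $X_N=\pm X_0$. We obtain

$$\Phi(t)=L_1+\delta^2\Big(\sum_iF_ig_is_i+\tfrac12\min_XE(X,s)\Big)+O^*(\delta^3),\tag{8}$$

where

$$E(X,s)=\sum_{i=0}^{N-1}\left[\frac{\big((X_{i+1}+b_{i+1}s_{i+1})-(X_i-b_is_i)\big)^2}{\ell_i}+\kappa_i(X_i-\Xi_is_i)^2\right].$$

The minimizer $X(s)$ is linear in $s$ and has size $O^*(1)$. It supplies the points (6).

*Step 2: Factorization.* Define $Y_0=Y_1=1$ and

$$\frac{Y_{i+1}-Y_i}{\ell_i}=\frac{Y_i-Y_{i-1}}{\ell_{i-1}}+\kappa_iY_i,\qquad i=1,\dots,N-1.$$

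Then $Y_N=O^*(1)$, and $Y_{i+1}\ge(1+2\ell_i)Y_i\ge3Y_i$ for $i\ge1$. Let

$$A_i=\frac{1-Y_{i-1}/Y_i}{\ell_{i-1}},\qquad B_i=\frac{Y_{i+1}/Y_i-1}{\ell_i},\qquad R_i=\frac{\ell_i}{Y_iY_{i+1}} .$$

Thus $B_0=0$, and $B_i-A_i=\kappa_i$ for $1\le i<N$. Expanding the squares verifies that, for all real $p,q$,

$$\frac{(q-p)^2}{\ell_i}=\frac1{R_i}\Big(\frac q{Y_{i+1}}-\frac p{Y_i}\Big)^2+A_{i+1}q^2-B_ip^2 .$$

Apply this identity to every edge, and choose $\xi_i$ so that $\Xi_i=(A_i+B_i)b_i/\kappa_i$. The terms collected at a vertex $1\le i<N$ are then

$$\kappa_i(X_i-\Xi_is_i)^2+A_i(X_i+b_is_i)^2-B_i(X_i-b_is_i)^2=\kappa_i(\Xi_i^2-b_i^2)s_i^2,$$

which does not involve $X_i$. With $\kappa'=\kappa_0+A_N>0$, we get

$$E=\kappa'X_0^2+\sum_i\frac{d_i^2}{R_i}+\sum_i\kappa_i(\Xi_i^2-b_i^2)s_i^2,\qquad d_i=\frac{X_{i+1}+b_{i+1}s_{i+1}}{Y_{i+1}}-\frac{X_i-b_is_i}{Y_i}.$$

Let $U_i(s)=\sum_{l=i}^{N-1}b_ls_l/Y_l$. Telescoping gives

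$$\frac{X_i+b_is_i}{Y_i}=\frac{X_N}{Y_N}-\sum_{l\ge i}d_l+2U_i(s).\tag{9}$$

For $i=0$ this reads $GX_0+\sum d_l=2U_0$, where $G=1\mp1/Y_N\ge1/2$. The affine map $X\mapsto(X_0,d)$ is injective, so its image is this entire hyperplane. Put $R=G^2/\kappa'+\sum R_i$, and note that $R\ge R_0\ge1$. By the Cauchy–Schwarz inequality,

$$\min_XE=\frac{4U_0^2}R+\sum_i\kappa_i(\Xi_i^2-b_i^2)s_i^2,\quad\text{attained at}\quad X_0=\frac{2GU_0}{\kappa'R},\quad d_i=\frac{2R_iU_0}R.\tag{10}$$

*Step 3: The remaining parameters.* Define $\bar a_j$ by

$$\bar a_j\cos\theta\,\Big(\frac1{Y_{j^-}}-\frac{\chi_{j^+}}{Y_{j^+}}\Big)=\omega_j .$$

Since $Y_{j^+}\ge3^{k-j+1}Y_{j^-}$, we have $\bar a_j=\Theta(WY_{j^-})$ and $\bar a_j\ge1$. Also, $U_0(s)$ equals $\sum\omega_jt_j$ plus a constant. As $s_i^2=s_i$, the coefficient of $\delta^2$ in (8) differs from $(2/R)(\sum\omega_jt_j-\omega_0)^2$ by an affine function of $t$. Set $g_{j^+}=0$, and choose $g_{j^-}$ to cancel the linear part of this function. This proves (5).

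*Step 4: Tangential positions.* Let $\bar s$ equal $1/2$ at contacts and 0 elsewhere, and let $\bar\rho$ correspond to $X(\bar s)$. Suppose that $t$ solves (2), and put $s'=s-\bar s$. By linearity, it suffices to show $X_i(s')=O(a_i)$ at contacts. Formulas (9) and (10) hold for real vectors, so they apply to $s'$.

By (3), $|U_0(s')|\le W$, and so $|X_N|\le4W$. For $l\ge1$ we have $R_l\le1/(2Y_l^2)$, which gives $\sum_{l\ge i}|d_l|\le2W/Y_i^2$. Hence (9) yields

$$|X_i(s')|\le a_i+6W+2Y_i|U_i(s')| .$$

If $i=j^-$, then $U_i(s')$ is the sum in (3) with $j_0=j$, plus the terms of the upper contacts of columns $j'<j$. Each such term is $O(3^{j'-k}W)$. Thus $Y_iU_i(s')=O(WY_{j^-})=O(\bar a_j)$.

If $i=j^+$, then $U_i(s')$ involves only upper contacts of columns $j'\le j$. These have $\bar a_{j'}=O(\bar a_j)$, and $Y_l\ge3^{l-i}Y_i$. Again $Y_iU_i(s')=O(\bar a_j)$. Since $W=O(\bar a_j)$, the proof is complete. □

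### 4.3 The Instance

Let $\alpha=\theta^2$ and $\sigma=\theta^{12}$. The instance consists of the following unit discs.

- *Mirrors.* The disc $D_i(0)$ at every end, valley, and peak.
- *Switches.* The three discs $D_{j^-}(0)$, $D_{j^-}(1)$, and $D_{j^+}(1)$ in every column.
- *Ladders.* In every column, the discs centered at $o_j+ye_j$, for all multiples $y$ of $\sigma$ in $[-3/2,1]$. The one with $y=0$ is the first switch.
- *Guards.* At every contact $i$, the two discs centered at $q_i+\cos\alpha\,\nu_i\pm\sin\alpha\,\tau_i$, where $q_i=v_i+\delta\bar\rho_i\tau_i-\frac32\delta a_i\nu_i$.

There are $O(k/\sigma)$ discs. Their centers have heights in $[-2-2\eta,1+2\eta]$ for the bent frame, and in $[-2-2\eta,2+2\eta]$ for the straight frame.

**Proposition 5.** If $t$ solves (2), then the polygon (6) is a tour.

**Proof.** The polygon meets every $D_i(s_i)$. These include all mirrors and two switches of each column. The third switch is $D_i(1)$ for the contact with $s_i=0$. There we have $\langle\nu_i,z_i-f_i(1)\rangle\ge\delta a_i-O^*(\delta^2)$ and $|z_i-f_i(1)|^2=O^*(\delta^2)$, so (4) applies.

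A ladder disc with $y\ne0$ has its center within $1-\sigma$ of a contact, so it contains the corresponding $z_i$. Finally, at every contact, Proposition 4 gives

$$\langle\cos\alpha\,\nu_i\pm\sin\alpha\,\tau_i,\ z_i-q_i\rangle\ge\delta a_i\big(\tfrac12\cos\alpha-O(\alpha/\theta)\big)-O^*(\delta^2)\ge\delta/4 .$$

By (4), $z_i$ lies in both guards. □

### 4.4 The Structure of Short Tours

We now show that no tour is shorter than the best of the polygons in Section 4.2, provided that its length is close to $L_1$.

The *$u$-excess* of an arc $\gamma$ from $z$ to $z'$, for a unit vector $u$, is $|\gamma|-\langle u,z'-z\rangle$. It is the integral of $1-\langle u,\dot\gamma\rangle\ge0$ with respect to arc length. An arc with $u$-excess $e$ travels a total distance of at most $e$ against $u$. By the Cauchy–Schwarz inequality, it travels at most $\sqrt{2e|\gamma|}$ perpendicular to $u$. For $u=(1,0)$, we call the excess *waste*.

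Let $T$ be a tour. Cut it at one point in each end mirror, and direct both resulting paths from left to right. Direct the two chains of $\Gamma$ likewise. Column $j$ is *good* if the two paths together accumulate waste at most $\zeta=10^{-5}$ in the slab $|x-20j|\le25$, and is *bad* otherwise.

Suppose that column $j$ is good. Neither path can retreat by more than $\zeta$ in the slab. Hence all points of a path with $|x-20j|\le24$ lie on one subarc in the slab, which has length at most 49 and whose height varies by less than $0.1$. The highest and lowest ladder discs are therefore met by different paths, which we call *upper* and *lower*. In this range of $x$, the upper path stays above height $-0.2$ and the lower path stays below $-0.3$. Consequently, these labels agree in adjacent good columns. Moreover, the adjacent valley mirrors are met by the lower path, and the adjacent peak mirrors by the upper path.

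Choose a *marker* on $T$ in each such mirror. In the bent frame, choose the upper markers on the lines $x=20j\pm10$ instead, and regard the points of the upper chain on these lines as vertices with $F=0$. Every marker $z$ is within distance 2 of its vertex and satisfies $Fh(z)\ge0$ there. Let $\gamma_j^+$ and $\gamma_j^-$ be the arcs of the upper and lower paths between the markers on either side of column $j$. They lie in $|x-20j|\le12$, and they contain all points of $T$ in the discs of the column.

Suppose that one of these arcs, $\gamma$, runs from $z$ to $z'$. Let $v_i$ be its contact, and let $u,u'$ be the directions in which the chain enters and leaves $v_i$. Define

$$V(\gamma)=|\gamma|-\langle u,v_i-z\rangle-\langle u',z'-v_i\rangle .$$

For any point $p$ of $\gamma$,

$$V(\gamma)=F_ih_i(p)+(u\text{-excess before }p)+(u'\text{-excess after }p).\tag{11}$$

Finally, let $H_j$ be $V(\gamma_j^+)+V(\gamma_j^-)$ plus half of $Fh(z)$ for each of the two adjacent valley markers $z$.

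**Proposition 6.** If column $j$ is good and $H_j\le\sigma$, then $V(\gamma_j^\pm)\ge-3\delta\bar a_j\sin\theta$. In particular, $H_j\ge-O^*(\delta)$ for every good column.

**Proof.** We first show that each arc must meet its own guards. Let $o_j+ye_j$ be the center of the highest ladder disc met by $\gamma_j^-$, say at $p^-$. The next ladder disc is met by $\gamma_j^+$, say at $p^+$. Put $f^-=v_{j^-}+ye_j$ and $f^+=v_{j^+}+(y+\sigma)e_j$. By (4),

$$h_{j^-}(p^-)+h_{j^+}(p^+)\ge-\sigma+\tfrac12|p^--f^-|^2+\tfrac12|p^+-f^+|^2 .$$

Insert this into (11), and apply (4) to the valley markers. Since $H_j\le\sigma$, the four excesses in (11) are $O(\sigma)$. Likewise, the distances $|p^\pm-f^\pm|$ and the distances of the valley markers from their valleys are $O(\sqrt{\sigma/\theta})$.

It follows that $p^-$ lies within $O(\sqrt{\sigma/\theta})$ of the lines of both edges at $v_{j^-}$. These lines cross at angle $2\theta$, so

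$$|p^--v_{j^-}|=O(\sqrt\sigma\,\theta^{-3/2})=O(\theta^{9/2}).$$

The same bound then holds for $|y|$ and for $|p^+-v_{j^+}|$. Each arc stays within $O(\sqrt\sigma)$ of the two rays from its point $p^\pm$ in the directions $-u$ and $u'$, and depth decreases along these rays. Thus each arc has depth at most $O(\theta^{9/2})$ at its own contact. All points in the guards of the opposite contact have depth at least $1-\cos\alpha-O^*(\delta)\ge\theta^4/3$. So neither arc meets the other's guards.

Now let $\gamma$ be either arc, with contact $i$. It meets its guards at points $p_1,p_2$, in this order. Write their centers as $q_i+\nu'$ and $q_i+\nu''$, and put $\lambda=\sin\theta/\cos\alpha$ and $u''=u-\lambda\nu'$. Then $u''-u'=\lambda\nu''$. Also $|u''|=\cos\theta\pm\sin\theta\tan\alpha\le1$, because $\alpha\le\theta/2$. Therefore

$$|\gamma|\ge\langle u,p_1-z\rangle+\langle u'',p_2-p_1\rangle+\langle u',z'-p_2\rangle .$$

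Rearranging and using (4),

$$V(\gamma)\ge F_ih_i(q_i)+\lambda\langle\nu',p_1-q_i\rangle+\lambda\langle\nu'',p_2-q_i\rangle\ge-3\delta\bar a_j\sin\theta.\qquad\square$$

**Proposition 7.** If $|T|\le L_1+\delta\theta/2$, then $|T|\ge\Phi(t)$ for some $t\in\{0,1\}^k$.

**Proof.** Note that $|T|\le L_0$. Suppose first that there are $J\ge1$ bad columns. Call a column *safe* if neither it nor an adjacent column is bad. There are at most $3J$ unsafe columns and at most $2J$ maximal runs of safe columns.

Sum the definition of $V$ over such a run. The total length of its arcs equals the length of the corresponding part of $\Gamma$, plus the $V$-values, plus $Fh(z)$ for each interior marker, plus four terms $\pm\langle u,z-v\rangle$ for the outermost markers. Now subtract horizontal displacements from both sides. Since $|u-(1,0)|\le\eta$ and $F\le2\eta$, the waste of these arcs is at least

$$(\text{waste of the corresponding part of }\Gamma)+\sum_{j\text{ in the run}}H_j-O(\eta).$$

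These arcs avoid all bad slabs. Each point lies in at most three slabs, so the bad slabs carry additional waste of at least $\zeta J/3$. The waste of $\Gamma$ outside the runs is $O(\eta^2)$ per unsafe column, plus $O(\eta)$ on the end edges. The horizontal displacement of each path is at least that of a chain, minus $O(\eta)$. With Proposition 6, we obtain

$$|T|\ge L_0+(\zeta/3-O(\eta))J-O^*(\delta)>L_0,$$

a contradiction.

Hence all columns are good. Repeat the summation over the whole tour, bounding the four end arcs by their projections on the corresponding edge directions. All terms $Fh$ at mirrors are nonnegative, so

$$|T|-L_0\ \ge\ \sum_jH_j\ \ge\ \sum_j\big(V(\gamma_j^+)+V(\gamma_j^-)\big).\tag{12}$$

Proposition 6 then gives $H_j=O^*(\delta)\le\sigma$ for every $j$, so its first conclusion applies in all columns. Consider two cases for column $j$.

- *Some arc meets the switch $D_i(1)$ of the opposite contact.* That arc reaches depth at least $\delta\bar a_j-O^*(\delta^2)$. Using (11) for this arc and Proposition 6 for the other, the two $V$-values sum to at least $-\delta\bar a_j\sin\theta-O^*(\delta^2)$.
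- *Neither arc does so.* Then each arc meets its own switch $D_i(1)$, and at least one meets $D_{j^-}(0)$. By (11), the sum is at least $-2\delta\bar a_j\sin\theta-O^*(\delta^2)$.

If the first case occurred in any column, (12) would give $|T|\ge L_1+\delta\sin\theta-O^*(\delta^2)$, contrary to the hypothesis.

So the second case always holds. In each column, choose an arc that meets $D_{j^-}(0)$, give its contact the value $s_i=0$, and give the other contact the value 1. This defines $t$. The tour meets the discs $D_i(s_i)$ in cyclic order, and so $|T|\ge\Phi(t)$. □

### 4.5 Proof of Theorem 2

Put $L=L_1+\delta^2(C+1/R)$. If (2) has a solution, Propositions 4 and 5 give

$$l^*\le L-\delta^2/R+O^*(\delta^3).$$

Otherwise the square in (5) is at least 1 for every $t$, and Propositions 4 and 7 give

$$l^*\ge L+\delta^2/R-O^*(\delta^3).$$

All data are obtained from rational numbers by polynomially many arithmetic operations and evaluations of elementary functions. The quantities involved, and the reciprocals of all divisors, are $O^*(1)$, so the data can be approximated to within $\delta^3$ in polynomial time. Moving each center by at most $\delta^3$ changes $l^*$ by at most $2n\delta^3$. We may thus round the centers and $L$ to rational numbers and take $\varepsilon=\delta^3$.

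The bent frame gives polynomially many discs and width $3+4\eta$, which proves (a). In the straight frame, $\theta$ and $\sigma$ depend only on $w$. Each column then has a bounded number of discs, the width is $4+4\eta$, and $\log(1/\delta)=O(r+\beta)$. This proves (b).

To include a depot, replace the left end mirror by the point $v_0$. This fixes $X_0=0$ and removes the term $G^2/\kappa'$ from $R$. Nothing else changes. □

## 5. Consequences for Discretization

We can now answer the question raised in Section 1.

**Theorem 3.** Fix $w>4$, let $\Delta$ be as in Theorem 2, and consider $\Delta$-sparse instances of unit discs of width $w$, with or without a depot. Given $\varepsilon\in(0,1)$, consider the task of constructing a discretization $P$ with $l(P)\le l^*+\varepsilon$.

(a) It can be done, and $l(P)$ evaluated to within $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$.

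(b) Unless P = NP, it cannot be done in time polynomial in the input size and $\log(1/\varepsilon)$.

(c) If it can be done in time $(1/\varepsilon)^{o(1)}$ times a polynomial in the input size, then Subset Sum with $r$ numbers of $O(r)$ bits is solvable in time $2^{o(r)}$.

**Proof.** For (a), place in each disc a square grid of spacing $\varepsilon/(3n)$ through its center. Rounding the coordinates of a point toward the center keeps it in the disc and moves it by less than $\varepsilon/(2n)$. Hence $l(P)\le l^*+\varepsilon$, and Proposition 1 applies.

For (b) and (c), run the supposed algorithm on the instance of Theorem 2(b), with error $\varepsilon/3$. The encoding length of $P$ is at most the running time. Proposition 1 evaluates $l(P)$ to within $\varepsilon/3$ with polynomial overhead. Comparing the result with $L$ decides the Subset Sum instance. □

**Remark 1.** Theorem 3 also limits partitions into cells. In Proposition 7 of Behdani and Smith (2014), the gap between the two bounds is at least the sum of the diameters of the turn cells. Choosing one point in each nonempty intersection of a cell with a disc therefore gives, up to rounding, a discretization whose error is at most twice that gap. Parts (b) and (c) thus apply to any rule for refining such partitions. They apply even if the rule solves discretized instances along the way, since Proposition 1 solves these in polynomial time. □

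**Remark 2.** The Euclidean TSP in the plane can be solved in $2^{O(\sqrt n)}$ time (de Berg et al., 2018). The reduction in Theorem 2(b) has linear size. Hence an algorithm for the CETSP on unit discs with running time $2^{o(n)}$, times a polynomial in the input size and $\log(1/\varepsilon)$, would solve Subset Sum in time $2^{o(r)}$ times a polynomial. □

## 6. Conclusions and Future Research

We showed that the depot-free CETSP on equal discs is a convex program in strips up to three radii wide, and is NP-hard in every wider strip. In sparse strips wider than four radii, the routing problem over any discretization is easy, and the difficulty lies in finding an accurate discretization.

Three questions remain. First, our discs overlap heavily, and we do not know whether the problem is hard for disjoint equal discs in a strip of fixed width. Second, our instances are not sparse when $3<w\le4$, so the threshold for sparse instances is only known to lie between 3 and 4. Third, Theorem 1 does not cover a point depot, which may lower the threshold.

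## Appendix

### A-1. Proof of Proposition 3

Let $\Omega=\max\varphi-\min\varphi$. This quantity varies continuously when the polygon $K$ is rotated, so we may assume that no two vertices lie on a vertical line.

The length of a vertical chord is a concave, piecewise linear function of its position. Hence some longest vertical chord ends at a vertex $p$. After a reflection, $p$ is its upper endpoint. Its lower endpoint $z$ then lies inside an edge $q'q$, with $q'$ on the left. By maximality, the line through $p$ parallel to this edge supports $K$. After a second reflection, the edge has inclination $\psi\in[0,\pi/2)$. The length $D$ of the chord satisfies

$$D\ge d/\cos\psi\ge d+\psi^2 .$$

A highest and a lowest vertex show that $\Omega\ge D$, so we may assume $\psi<1$.

Let $\operatorname{av}(x_1,x_2)$ be the average of the cosine over $[x_1,x_2]$. We use two bounds:

$$\operatorname{av}(x_1,x_2)\ge1-(x_1^2+x_1x_2+x_2^2)/6,\tag{13}$$

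$$\operatorname{av}(x_1,x_2)\ge1-(x_1+x_2)/\pi\qquad\text{if }0\le x_1\le x_2\le\pi-x_1.\tag{14}$$

The first follows from $\cos x\ge1-x^2/2$. The second holds because $\cos x-1+2x/\pi$ is nonnegative on $[0,\pi/2]$ and antisymmetric about $\pi/2$.

Let $\lambda$ and $-\gamma$ be the inclinations of the segments $q'p$ and $pq$. The supporting lines at $p$ have inclinations in an interval $[-\gamma_0,\lambda_0]$, where

$$-\pi/2<-\gamma\le-\gamma_0\le\psi\le\lambda_0\le\lambda<\pi/2,$$

and $\mu(p)=\operatorname{av}(-\gamma_0,\lambda_0)$.

Measure the normals at $q'$ and $q$ from the downward direction, with positive angles to the right. Since $K$ contains the triangle $pq'q$, the normals at $q'$ form an interval $[x,\psi]$ with $x\ge\lambda-\pi$. The cosine exceeds $1/2$ on its nonnegative part, and (14) applies to the reflection of its negative part. The normals at $q$ form an interval $[\psi,x']$ with $x'\le\pi-\gamma$. Therefore

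$$-\mu(q')\ge\lambda/\pi,\qquad\text{and}\qquad-\mu(q)\ge(\gamma-\psi)/\pi\ \text{ if }\gamma\ge\psi.\tag{15}$$

As $q'$ is no higher than $z$,

$$\Omega\ge\varphi(p)-\varphi(q')\ge d+\psi^2+\mu(p)+\lambda/\pi.\tag{16}$$

*Case 1: $\gamma_0\le\lambda$.* Split $[-\gamma_0,\lambda_0]$ at those of the points $\pm\psi$ that it contains. The average of the cosine on each piece is at least $\operatorname{av}(\psi,\lambda)$. By (13) and (16),

$$\Omega-(d+1)\ge\frac{5\psi^2-\psi\lambda-\lambda^2}6+\frac\lambda\pi\ge\frac\lambda\pi-\frac{7\lambda^2}{40}\ge0,$$

because $\lambda<\pi/2<40/(7\pi)$.

*Case 2: $\gamma_0>\lambda$.* Now $\gamma>\lambda$, and splitting at 0 gives $\mu(p)\ge\operatorname{av}(0,\gamma)=1-e$, where $e=1-\sin\gamma/\gamma$. If $\psi/\pi\ge e$, then (16) finishes the proof. Assume that $\psi/\pi<e$.

The horizontal distances from $z$ to $q'$ and to $q$ are $D/(\tan\lambda-\tan\psi)$ and $D/(\tan\gamma+\tan\psi)$. Thus $z=tq+(1-t)q'$, where

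$$t=\frac{\tan\gamma+\tan\psi}{\tan\gamma+\tan\lambda}\ge\frac\gamma{\gamma+\lambda},$$

since $\tan x/x$ is increasing. By (15),

$$-t\mu(q)-(1-t)\mu(q')\ge\frac1\pi\Big(\frac{\gamma^2+\lambda^2}{\gamma+\lambda}-\psi\Big)\ge\frac{(2\sqrt2-2)\gamma-\psi}\pi\ge0.26\gamma-\frac\psi\pi .$$

Because $\min\varphi\le t\varphi(q)+(1-t)\varphi(q')$, we obtain

$$\Omega-(d+1)\ge(0.26\gamma-e)-(\psi/\pi-\psi^2).$$

If $\gamma\le3/4$, then $\psi/\pi<e\le\gamma^2/6\le\gamma/8$, and the right side is nonnegative. On $[3/4,\pi/2]$, the function $0.26\gamma-e$ is concave, since $\sin\gamma/\gamma=\int_0^1\cos(\gamma x)\,dx$. It exceeds $0.04$ at both endpoints, while $\psi/\pi-\psi^2\le1/(4\pi^2)<0.04$. This completes the proof. □
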